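# The Limits of Adaptive Divide and Conquer When the Central Machine Can Only Add

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-round procedure of Kal, Szabó, Guhaniyogi, Pillai and Pati adapts to unknown smoothness in the distributed white noise model, provided that the number of machines satisfies $m\le n^{1/(1+2s_{\max})}$. In both rounds its central machine uses only the sum of the messages. We ask whether better summary statistics, aggregated in the same way, can remove this condition. They cannot: up to factors $n^{o(1)}$, it is necessary for every two-round additive procedure without randomness shared in advance. We also find the best trade-off between risk and communication when the condition fails. Both results follow from an all-or-nothing law. At a resolution level with $d$ coefficients, no additive summary with fewer than $d\,n^{-o(1)}$ bits has a better detection rate than a single number, the average of the local energies.

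## 1 Introduction

When data are spread over many machines, the local summaries are usually combined by adding them. Averaged estimators, consensus Monte Carlo and sums of local log-likelihoods all take this form. Often the infrastructure allows nothing else. Secure aggregation [3] reveals only the sum of the messages, and reduction operations on a cluster merge messages in an order that the user does not control [8]. It is therefore useful to know what this restriction costs statistically.

We study its cost for adaptation to the unknown smoothness $s$ of a signal, observed on $m$ machines with total sample size $n$. When $s$ is known, the minimax risk $n^{-2s/(1+2s)}$ requires about $n^{1/(1+2s)}$ bits per machine. Szabó and van Zanten [13] showed that one round of communication attains both benchmarks over a range $(s_{\min},s_{\max})$ essentially if and only if $m^2\le n^{1/(1+2s_{\max})}$. Cai and Wei [4] found that one-round adaptation costs an additional $m^3$ bits in total. Kal et al. [10] added a preliminary round, in which the local energies at each resolution level are averaged to select a truncation level. This relaxes the condition to
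$$m\le n^{1/(1+2s_{\max})}.\tag{1.1}$$

Condition (1.1) comes from the variance of one particular statistic. At a level with $d$ coefficients, the averaged energy fluctuates by $\sqrt{md}/n$, whereas adaptation requires detecting energies of order $d/n$. The first round of [10] uses only $(\log n)^2$ bits, although the overall budget is polynomial in $n$. This leads to our question: can the rest of the budget buy additive summaries that remove (1.1)?

If the central machine reads the messages separately, extra bits do help. Extending work of Acharya, Canonne and Tyagi [1], Szabó, Vuursteen and van Zanten [11] proved that with $b\le d$ bits per machine and no shared randomness, the smallest detectable energy is of order
$$\frac{\sqrt d}{n}\min\Big\{\frac db,\sqrt m\Big\}.\tag{1.2}$$
See [5] for extensions to heterogeneous machines. Thus $\sqrt d$ bits suffice to detect the energy $d/n$, and (1.2) never demands more than about $\sqrt m$ bits for that task.

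The lower bounds we know for aggregation do not go further. Those of Chen et al. [6] use the entropy or rate-distortion function of the quantity to be recovered, which here is one decision per level. Feldman et al. [8] separate private from shared randomness for unordered aggregation by reducing to separately read messages, and so also obtain a square-root bound.

In this paper we use the additive structure itself, and raise the requirement from $\sqrt m$ to $m\,n^{-o(1)}$ bits. Our contributions are the following.

- **Optimality of the local energies:** A sum of $b$-bit messages cannot detect energies of smaller order than $\sqrt{md}/n$ unless $b\ge d\,n^{-o(1)}$. The messages may be nonlinear, randomized and different on each machine. They may be added in any finite commutative semigroup.
- **The range of adaptation:** For $m=n^p$, a two-round additive procedure can be optimal in both risk and communication exactly when (1.1) holds. For every $m$ and every budget, we determine the best attainable risk up to a factor $n^{o(1)}$.
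- **Frequentist and Bayesian procedures:** The lower bounds hold in probability and for randomized estimators, so they also limit the contraction of aggregated posteriors.

Section 2 defines the model and the class of procedures. Section 3 treats one resolution level, Section 4 treats adaptation, and Section 5 lists open questions. All proofs are in the Appendix.

## 2 Distributed signal-in-white noise model with additive aggregation

We identify $f_0\in L^2[0,1]$ with its coefficients $\theta_{0,ij}$ in an orthonormal wavelet basis. As in [10, 12], machine $k$ observes $Y^{(k)}=(y^{(k)}_{ij})$, where
$$y^{(k)}_{ij}=\theta_{0,ij}+\sqrt{m/n}\,Z^{(k)}_{ij},\qquad i\ge0,\quad 0\le j<2^i,\quad 1\le k\le m,$$
and the $Z^{(k)}_{ij}$ are independent standard normal variables. We assume $m\le n$. Let $\theta_{0,i}$ and $y_i^{(k)}$ denote the vectors at level $i$. The smoothness classes are
$$B^s_{2,\infty}(L)=\Big\{f_0:\ \sup_i 2^{2is}|\theta_{0,i}|^2\le L\Big\}.$$

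For $b\ge1$, a **$b$-bit sum** is a statistic
$$S=g_1\oplus\cdots\oplus g_m .$$
Here $\oplus$ is an associative and commutative operation on a set with at most $2^b$ elements. The message $g_k$ is any measurable function of $Y^{(k)}$ and of the private randomness of machine $k$. Examples of $\oplus$ are modular addition of integer vectors, bitwise exclusive or, and coordinatewise maximum.

A **two-round additive procedure** has three steps.

1. The central machine receives a $b_1$-bit sum $S_1$, whose form is fixed in advance.
2. It draws an independent random element $\xi$ and broadcasts $(S_1,\xi)$ free of charge. It then receives a $\hat b_2$-bit sum $S_2$. The length, operation and local maps of this sum may depend on $(S_1,\xi)$.
3. It outputs $\hat f_n=\hat f_n(S_1,\xi,S_2)$.

The number of bits per machine is $\hat B=b_1+\hat b_2$. The procedure of [10], with its real numbers rounded, belongs to this class. We write $P_0$ for probabilities under $f_0=0$, and put
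$$\Gamma_n=\exp\big(5\sqrt{\log n\,\log\log n}\big)=n^{o(1)}.$$

## 3 Detection at a single resolution level

In this section the observations are independent vectors $Y^{(k)}\sim N(\theta,(m/n)I_d)$. The statistic of [10] is
$$\widetilde T=\frac1m\sum_{k=1}^m|Y^{(k)}|^2-\frac{dm}{n}.$$
It has mean $|\theta|^2$ and variance $4|\theta|^2/n+2md/n^2$. After rounding, it gives an $O(\log n)$-bit sum that detects energies above a large multiple of $\sqrt{md}/n$. At the other extreme, averaging all coordinates takes $O(d\log n)$ bits and attains the centralized threshold $\sqrt d/n$. Almost all budgets between these two bring no improvement.

**Theorem 3.1.** *Let $n$ exceed a universal constant, and let $\Gamma_nb\le d\le n^3$. Let $\varepsilon>0$ and $\rho^2=\varepsilon\sqrt{md}/n$. For every $b$-bit sum $S$ there is a random vector $\vartheta\in\mathbb R^d$ such that:*

1. *the laws of $S$ under $\theta=0$ and under the mixture $\theta=\vartheta$ are within total variation distance $\varepsilon$;*
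2. *$P(\rho^2/4\le|\vartheta|^2\le2\rho^2)\ge1-32/d$;*
3. *$Ee^{\langle h,\vartheta\rangle}\le e^{\rho^2|h|^2/(2d)}$ for all $h\in\mathbb R^d$.*

*In particular, any test of $\theta=0$ against $|\theta|^2\ge\rho^2/4$ based on $S$ has worst-case error probabilities summing to at least $1-\varepsilon-32/d$.*

For $b$ close to $d/\Gamma_n$, this threshold exceeds (1.2) by a factor $\sqrt m\,n^{-o(1)}$. The absence of shared randomness is essential. The public-coin test of [11] adds up signs of randomly rotated coordinates, and detects the energy $d/n$ with an $O(\log n)$-bit sum.

The proof rests on the following idea. To improve on $\widetilde T$, a summary must carry information about inner products between the observations of different machines. A sum can be computed along any tree, and each partial sum has only $b$ bits. We build a tree and a large subspace on which the Fisher information of a partial sum over $k$ machines grows roughly like $\sqrt k$ at most, rather than like $k$. This is too slow for the inner products to become visible.

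Hiding a signal in directions of small information is an idea from [1, 11], and bounding Fisher information by the number of bits follows [2]. The new steps are the construction of the tree (Lemma C.3) and an inequality for sums of random vectors (Lemma C.2). The latter uses a representation theorem of Hua, Song and Tudose [9] and Föllmer's process. Martingale embeddings of this kind were applied to sums by Eldan, Mikulincer and Zhai [7].

## 4 Adaptive distributed methods

### 4.1 Frequentist adaptation

The zero function belongs to every smoothness class, so a procedure that adapts its communication must be cheap at zero. The cost at zero determines the attainable risk on all classes, through the quantity
$$r_n(s,B)=n^{-\frac{2s}{1+2s}}+\min\Big\{B^{-2s},\ \Big(\frac{\sqrt m}{n}\Big)^{\frac{4s}{1+4s}}\Big\}.$$

**Theorem 4.1.** *For all $s,L>0$ there is $c>0$ such that the following holds for large $n$ and all $1\le B\le n$. Every two-round additive procedure with $P_0(\hat B\le B)\ge9/10$ satisfies*
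$$\sup_{f_0\in B^s_{2,\infty}(L)}P_{f_0}\Big(\|\hat f_n-f_0\|_2^2\ge c\,r_n(s,\Gamma_nB)\Big)\ge\frac12 .$$

A modification of the procedure of [10] matches this bound for all $s$ at once. Put $i_n=\lfloor\log_2n\rfloor$ and $\nu_i=33\sqrt{m2^i}\,\log(n)/n$.

**Algorithm 1** (input: $1\le B\le n$).

1. *Round 1.* For $i\le i_n$, add up the numbers $|y_i^{(k)}|^2$ and form $\widetilde T_i=m^{-1}\sum_k|y_i^{(k)}|^2-2^im/n$.
2. *Broadcast* the set $\mathcal I=\{i\le i_n:\ 2^i\le B\text{ or }\widetilde T_i>2^i/n+\nu_i\}$.
3. *Round 2.* For $i\in\mathcal I$, add up the vectors $y_i^{(k)}$ and form their mean $\bar y_i$.
4. *Output* $\hat\theta_i=\big(1-\frac{(2^i-2)_+}{n|\bar y_i|^2}\big)_+\bar y_i$ for $i\in\mathcal I$, and $\hat\theta_i=0$ otherwise.

Each transmitted number is clipped to $[-n^2,n^2]$ and rounded to a multiple of $n^{-2}$. The additions can then be carried out exactly modulo $2n^5+1$.

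**Theorem 4.2.** *For all $s,L>0$ there is $C$ such that, for large $n$ and all $f_0\in B^s_{2,\infty}(L)$, Algorithm 1 satisfies*
$$E_{f_0}\|\hat f_n-f_0\|_2^2\le Cn^{-\frac{2s}{1+2s}}+C\min\Big\{B^{-2s},\Big(\frac{\sqrt m\log n}{n}\Big)^{\frac{4s}{1+4s}}\Big\}.$$
*With probability at least $1-n^{-3}$, it uses $\hat B\le C(B+n^{1/(1+2s)})\log n$ bits. When $f_0=0$, this bound improves to $C(B+\log n)\log n$.*

Call a sequence of procedures *rate-adaptive* if, for each $s\in(s_{\min},s_{\max})$ and each $\delta>0$,
$$\|\hat f_n-f_0\|_2^2\le n^{-2s/(1+2s)+\delta}$$
with probability tending to one, uniformly over $B^s_{2,\infty}(L)$. Call it *bit-adaptive* if $\hat B\le n^{1/(1+2s)+\delta}$ in the same sense. The two theorems answer our question.

**Corollary 4.3.** *Let $m=\lfloor n^p\rfloor$ with $0<p\le1$. A sequence of two-round additive procedures that is both rate-adaptive and bit-adaptive exists if and only if*
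$$p\le\frac1{1+2s_{\max}}.$$
*If this fails, put $\beta^*=\min\{p,1/(1+2s_{\min})\}$. Every rate-adaptive sequence then has $P_0(\hat B>n^\beta)>1/10$ for each $\beta<\beta^*$ and all large $n$. Conversely, Algorithm 1 with $B=n^{\beta^*}$ is rate-adaptive.*

For example, take $m=\sqrt n$ and $s_{\min}<1<s_{\max}=2$. The best risk of a bit-adaptive procedure at $s=1$ is then $n^{-3/5+o(1)}$, while the minimax risk is $n^{-2/3}$.

### 4.2 Bayesian adaptation

By an *aggregated posterior* we mean any probability measure $\widetilde\Pi$ on $L^2[0,1]$ computed from $(S_1,\xi,S_2)$. This covers the empirical Bayes posterior of [10]. It also covers the exact posterior given both sums, under any prior.

**Corollary 4.4.** *Under the assumptions of Theorem 4.1, every aggregated posterior satisfies*
$$\sup_{f_0\in B^s_{2,\infty}(L)}E_{f_0}\widetilde\Pi\Big(f:\|f-f_0\|_2^2\ge c\,r_n(s,\Gamma_nB)\Big)\ge\frac12 .$$

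Hence no choice of prior extends the range (1.1) by a polynomial factor.

## 5 Conclusion

Up to factors $n^{o(1)}$, the restriction on the number of machines in [10] applies to all two-round additive procedures. Averaged local energies give the optimal trade-off between risk and communication in this class, also when the restriction fails.

Two questions remain. We do not know whether $\Gamma_n$ can be replaced by a power of $\log n$, or by a constant. It would also be useful to extend the lower bound to random-design regression and density estimation, where the local scores are not Gaussian.

# Appendix

## A Notations

| Symbol | Definition |
|---|---|
| $\lvert x\rvert$, $\lVert H\rVert$ | Euclidean norm and operator norm |
| $\preceq$ | Positive semidefinite order |
| $\lVert X\rVert_{L^2}$ | $(E\lvert X\rvert^2)^{1/2}$ |
| $G$ | A standard Gaussian vector in $\mathbb R^d$ |
| $\lVert X\rVert_G\le\sigma$ | $E\phi(X)\le E\phi(\sigma G)$ for every convex $\phi:\mathbb R^d\to\mathbb R$ |
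| $S_A$ | The partial sum $\bigoplus_{k\in A}g_k$, a constant if $A$ is empty |
| $\lambda_n$ | $\sqrt{\log n\,\log\log n}$, so that $\Gamma_n=e^{5\lambda_n}$ |

## B Proofs

### B.1 Proof of Theorem 3.1

Rescale so that $Y^{(k)}\sim N(\theta,I_d)$. Put $p_\theta(x)=P_\theta(S=x)$ and $Z=\sum_k(Y^{(k)}-\theta)$. The function $\theta\mapsto p_\theta(x)$ is smooth with bounded derivatives, and
$$\nabla^2p_\theta(x)=E_\theta\big[(ZZ^\top-mI)\mathbf 1_{S=x}\big].$$
Define
$$\Delta(\theta,\Sigma)=\sum_x\big|\operatorname{tr}\big(\Sigma\nabla^2p_\theta(x)\big)\big|=E_\theta\Big|E_\theta\big[Z^\top\Sigma Z-m\operatorname{tr}\Sigma\,\big|\,S\big]\Big| .$$
This function is continuous in $\theta$ and convex in $\Sigma$.

By Lemma C.3, each $\theta$ has an orthogonal projection $Q_\theta$ of rank at least $d/2$ with $\Delta(\theta,Q_\theta)\le2\sqrt{md}$. Hence $\Delta(\cdot,Q_\theta)<3\sqrt{md}$ on a neighbourhood of $\theta$. A partition of unity gives a continuous matrix function $\Sigma(\cdot)$ such that, for all $\theta$,
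$$0\preceq\Sigma(\theta)\preceq I,\qquad \operatorname{tr}\Sigma(\theta)\ge d/2,\qquad \Delta(\theta,\Sigma(\theta))\le3\sqrt{md}.$$

Let $(\theta_u)$ be a weak solution of $d\theta_u=\Sigma(\theta_u)^{1/2}dW_u$ with $\theta_0=0$. It exists because the coefficient is bounded and continuous. Put $t=\varepsilon/\sqrt{md}$. By Itô's formula,
$$\frac12\sum_x\big|Ep_{\theta_t}(x)-p_0(x)\big|\le\frac14\int_0^tE\,\Delta(\theta_u,\Sigma(\theta_u))\,du\le\varepsilon .$$

Next,
$$|\theta_t|^2=\int_0^t\operatorname{tr}\Sigma(\theta_u)\,du+2\int_0^t\langle\theta_u,d\theta_u\rangle .$$
The first term lies in $[td/2,td]$. The second is centered, with variance at most $4\int_0^tud\,du=2t^2d$. By Chebyshev's inequality, $td/4\le|\theta_t|^2\le2td$ with probability at least $1-32/d$.

Finally, $\Sigma\preceq I$ gives $Ee^{\langle h,\theta_t\rangle}\le e^{t|h|^2/2}$. Since $td\cdot m/n=\rho^2$, the vector $\vartheta=\sqrt{m/n}\,\theta_t$ has all three properties. ∎

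### B.2 Proof of Theorem 4.1

The bound with $cn^{-2s/(1+2s)}$ is classical, and holds even for randomized estimators that see all the data [16, Chapter 2]. It remains to prove the bound with $cD^{-2s}$, where
$$D=\max\big\{\Gamma_nB,\ (n/\sqrt m)^{2/(1+4s)}\big\}.$$

Choose $i$ with $d=2^i\in[D,2D)$. Then $d\le n^3$ and $d^{-2s}\le\sqrt{md}/n$. Put $\rho^2=\min\{L/2,1/10\}\,d^{-2s}$.

Set all coefficients outside level $i$ to zero. The observations at those levels are then private randomness. The hypothesis forces $b_1\le B$, so Theorem 3.1 applies to $S_1$ with some $\varepsilon\le1/10$. Draw $\theta_{0,i}=\vartheta$ as in that theorem, independently of $\xi$. Since $\hat B$ is a function of $(S_1,\xi)$, under this mixture
$$P(\hat B>B)\le1/10+1/10 .$$

Fix $\xi$. At most $2^B$ values of $(S_1,S_2)$ are compatible with $\hat B\le B$. Each gives an estimate at level $i$ of the form $\alpha e$, with $\alpha\ge0$ and $|e|=1$. By property 3 and a union bound, all these directions satisfy $\langle e,\vartheta\rangle\le\rho/\sqrt8$, except with probability $2^Be^{-d/16}=o(1)$.

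Together with property 2, this shows that with probability at least $4/5-o(1)$ both of the following hold:

- $|\vartheta|^2\le2\rho^2\le Ld^{-2s}$, so that $f_0\in B^s_{2,\infty}(L)$;
- $\|\hat f_n-f_0\|_2^2\ge|\vartheta|^2-2\alpha\rho/\sqrt8+\alpha^2\ge\rho^2/4-\rho^2/8=\rho^2/8$.

Some fixed $f_0$ in the ball therefore has loss at least $\rho^2/8$ with probability at least $1/2$. ∎

### B.3 Proof of Theorem 4.2

For large $n$, clipping occurs with probability at most $e^{-n}$. The loss is always bounded by a power of $n$, so this event is negligible.

Write $e_i=|\theta_{0,i}|^2$. Before rounding,
$$n(\widetilde T_i-e_i)=2\sqrt{ne_i}\,N+(\chi^2_{m2^i}-m2^i),$$
with $N$ standard normal. For $x=4\log n$, each of the inequalities
$$|N|\le\sqrt{2x},\qquad|\chi^2_{m2^i}-m2^i|\le2\sqrt{m2^ix}+2x$$
fails with probability at most $2e^{-x}$. Also, $2\sqrt{2xne_i}\le ne_i/2+4x$. Allowing for rounding, we obtain an event $\mathcal E$ of probability at least $1-n^{-3}$ on which
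$$|\widetilde T_i-e_i|\le e_i/2+\nu_i\qquad\text{for all }i\le i_n .$$

*Communication.* On $\mathcal E$, a selected level with $2^i>B$ has $3e_i/2>2^i/n$. This implies $2^i\le(3Ln/2)^{1/(1+2s)}$, and is impossible if $f_0=0$. Round 1 costs $O(\log^2n)$ bits and each coefficient in round 2 costs $O(\log n)$ bits. This proves both bounds on $\hat B$.

*Risk.* Computed from the exact mean, the positive-part James–Stein estimator in step 4 has risk at most $4/n+\min\{e_i,2^i/n\}$ [16, Section 3.4]. It is a $2$-Lipschitz function of $\bar y_i$, so rounding is negligible. We bound the loss on the selected levels by the loss of this estimator on all levels $i\le i_n$. The resulting contribution is $O(n^{-2s/(1+2s)})$.

On $\mathcal E$, an unselected level $i\le i_n$ has $2^i>B$ and $e_i\le2^{i+1}/n+4\nu_i$. These levels contribute at most
$$\sum_{i\ge0}\min\{L2^{-2is},2^{i+1}/n\}+\sum_{2^i>B}\min\{L2^{-2is},4\nu_i\}.$$
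Summing the geometric series gives the stated bound. The levels above $i_n$ contribute $O(n^{-2s})$, and the unselected levels on the complement of $\mathcal E$ contribute $O(n^{-3})$. ∎

### B.4 Proofs of Corollaries 4.3 and 4.4

Put $\gamma(s)=1/(1+2s)$. For $B=n^\beta$, both risk bounds equal $n^{-2s\zeta+o(1)}$, where
$$\zeta=\min\Big\{\gamma(s),\ \max\Big\{\beta,\frac{2-p}{1+4s}\Big\}\Big\}.$$
Since $(1+4s)\gamma(s)=2-\gamma(s)$, we have $\zeta<\gamma(s)$ exactly when $\beta<\gamma(s)<p$.

If $p\le\gamma(s_{\max})$, no $s$ in the range has $\gamma(s)<p$. Algorithm 1 with $B=1$ is then rate-adaptive and bit-adaptive.

Suppose $p>\gamma(s_{\max})$. For each $0\le\beta<\beta^*$, some $s$ in the range satisfies $\beta<\gamma(s)<p$. By Theorem 4.1, a rate-adaptive sequence cannot have $P_0(\hat B\le n^\beta)\ge9/10$ for infinitely many $n$. Choosing $\beta>\gamma(s_{\max})$ rules out bit-adaptivity, because zero belongs to every ball. For $\beta=\beta^*$ there is no such $s$, so Algorithm 1 is rate-adaptive.

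For Corollary 4.4, apply Theorem 4.1 to a draw from $\widetilde\Pi$, including the randomness of the draw in $\xi$. ∎

## C Technical lemmas

We use three results from the literature.

**(R1)** [9, Proposition 3.3, applied to $X/2$]. Suppose $X$ takes finitely many values $x_a$ with probabilities $\pi_a>0$, and $\|X\|_G\le1$. Then there are functions
$$q_a(y)=\frac{e^{c_a+\langle w_a,y\rangle}}{\sum_{a'}e^{c_{a'}+\langle w_{a'},y\rangle}}\qquad\text{with}\qquad Eq_a(G)=\pi_a,\quad E[Gq_a(G)]=\pi_ax_a/2 .$$

**(R2)** [14]. Let $D$ be a sum of symmetric $d\times d$ martingale differences of norm at most $R$, and let $V$ be the sum of their conditional second moments. Then
$$P(\|D\|\ge x,\ \|V\|\le\sigma^2)\le2d\exp\Big(-\frac{x^2/2}{\sigma^2+Rx/3}\Big).$$

**(R3)** [15, Section 5]. Let $C_k$ be independent $d\times d$ matrices with $0\preceq C_k\preceq\kappa I$ and $\sum EC_k\preceq\kappa I$. Then $P(\|\sum C_k\|\ge\ell\kappa)\le d(e/\ell)^\ell$ for $\ell\ge e$.

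**Lemma C.1.**

(a) *Bounds on $\|\cdot\|_G$ obey the triangle inequality, for sums and for integrals, and are preserved by conditional expectation. If $\|X\|_G\le\sigma$, then $EX=0$, $\operatorname{Cov}X\preceq\sigma^2I$, and $\|DX\|_G\le\|D\|\sigma$ for every fixed $d\times d$ matrix $D$.*

(b) *If $X_1,\dots,X_K$ are adapted and each satisfies $\|X_k\|_G\le\sigma$ conditionally on the past, then $\|\sum X_k\|_G\le\sigma\sqrt K$.*

(c) *If $W$ is a Brownian motion and $D_u$ is predictable with $\|D_u\|\le\sigma$, then $\|\int_0^tD_u\,dW_u\|_G\le\sigma\sqrt t$.*

(d) *If $\|X\|_G\le\sigma$ and $X$ takes at most $2^b$ values, then $E|X|^2\le2b\sigma^2$.*

*Proof.* Part (a) follows from Jensen's inequality, from linear and quadratic test functions, and from the fact that centered Gaussians increase in convex order with their covariance.

For (b), replace the summands by independent Gaussians one at a time, starting with the last.

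For (c), add $\int_0^t(\sigma^2I-D_uD_u^\top)^{1/2}dW'_u$, with an independent Brownian motion $W'$. The total is $N(0,\sigma^2tI)$ by Lévy's theorem, and the added term has conditional mean zero.

For (d), we have $P(X=x)e^{\langle h,x\rangle}\le e^{\sigma^2|h|^2/2}$. Taking $h=x/\sigma^2$ gives $|x|^2\le2\sigma^2\log(1/P(X=x))$. Now average over $x$. ∎

Part (b) bounds a sum of $K$ vectors by $\sqrt K$. The next lemma improves this to about $K^{1/4}$ when the covariances are small, at the price of a tiny error.

**Lemma C.2.** *There is a universal constant $C_0\ge1$ with the following property. Let $X_1,\dots,X_K$ be independent, finitely supported vectors in $\mathbb R^d$ with*
$$\|X_k\|_G\le1,\qquad\sum_k\operatorname{Cov}X_k\preceq\sqrt K\,I .$$
*For every $\ell\ge1$ there is a function $U$ of $(X_1,\dots,X_K)$ such that*
$$\|U\|_G\le C_0\,\ell K^{1/4},\qquad\Big\|\sum_kX_k-U\Big\|_{L^2}\le C_0K^2d\,e^{-\ell/2}.$$

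*Proof.* It suffices to construct $U$ on a larger probability space, since we can then condition on $(X_1,\dots,X_K)$.

**Step 1: reduction to identical distributions.** Draw $K$ indices independently and uniformly from $\{1,\dots,K\}$. At the first appearance of an index $k$ use $X_k$, and at later appearances use fresh independent copies. The resulting vectors $X_1',\dots,X_K'$ are i.i.d. and satisfy the hypotheses. Moreover,
$$E\Big[\sum_kX_k'\,\Big|\,X_1,\dots,X_K\Big]=\big(1-(1-1/K)^K\big)\sum_kX_k,$$
and the factor is at least $1/2$. We may therefore assume that the $X_k$ are copies of one vector $X$ with
$$\operatorname{Cov}X\preceq2tI,\qquad t:=\tfrac12K^{-1/2}.$$

**Step 2: one Föllmer process.** Take $q_a$ from (R1) and put $T=3/4$. For $u\le T$ define
$$q_a(u,y)=Eq_a(y+\sqrt{1-u}\,G),\qquad v_a=\nabla\log q_a,\qquad H_a=-\nabla^2\log q_a .$$
The function $v_a$ is bounded, and $v_a(0,0)=x_a/2$. By Prékopa's theorem, $q_a(u,\cdot)$ is log-concave. Also, $\log q_a(u,y)+|y|^2/(2(1-u))$ is convex, being a log-Laplace transform. Therefore
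$$0\preceq H_a(u,y)\preceq(1-u)^{-1}I.\tag{C.1}$$

Let $\widetilde W$ be a Brownian motion, and let $W^{[a]}$ be the unique strong solution on $[0,T]$ of
$$dW_u^{[a]}=v_a(u,W_u^{[a]})\,du+d\widetilde W_u,\qquad W_0^{[a]}=0 .$$
By Girsanov's theorem, its law has density $q_a(T,W_T)/\pi_a$ with respect to Wiener measure. Let $M\sim(\pi_a)$ be independent of $\widetilde W$, and put $W=W^{[M]}$. Since $\sum_aq_a=1$, the process $W$ is itself a Brownian motion, and
$$P(M=a\mid W_{[0,u]})=q_a(u,W_u).$$

Write $v_u=v_M(u,W_u)$ and $H_u=H_M(u,W_u)$. Gaussian integration by parts gives
$$v_a(u,y)=\frac{E[G\,q_a(y+\sqrt{1-u}\,G)]}{\sqrt{1-u}\ q_a(u,y)} .$$
So, given $W_{[0,u]}$, the vector $v_u$ is distributed as a conditional expectation of $G/\sqrt{1-u}$. In particular, for $u\le t$,
$$\|v_u\|_G\le\sqrt2\quad\text{conditionally on }W_{[0,u]}.\tag{C.2}$$

The function $\psi=\log q_a$ solves $\partial_u\psi+\frac12\operatorname{tr}\nabla^2\psi+\frac12|\nabla\psi|^2=0$. Differentiating this equation once and twice in space, and applying Itô's formula given $M$, we get
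$$dv_u=-H_u\,d\widetilde W_u,\qquad dH_u=H_u^2\,du+d(\text{martingale}).\tag{C.3}$$
The last term is a true martingale because $H$ is bounded.

From $\sum_a\nabla^2q_a=0$ we obtain $EH_0=Ev_0v_0^\top=\operatorname{Cov}(X)/4$. By (C.1) and (C.3), $(1-u)EH_u$ is decreasing in the semidefinite order. Hence
$$EH_T\preceq2tI.\tag{C.4}$$

**Step 3: the averaged Hessian is small.** Put $\bar H_u=E[H_u\mid\widetilde W]=\sum_a\pi_aH_a(u,W_u^{[a]})$. We claim that
$$P\Big(\sup_{u\le t}\|\bar H_u\|>32\ell t\Big)\le2de^{-\ell}.\tag{C.5}$$

Define
$$N_a(u,y)=E\big[H_a(T,W_T^{[a]})\,\big|\,W_u^{[a]}=y\big],\qquad N_u=\sum_a\pi_aN_a(u,W_u^{[a]}).$$
Then $N_u$ is a bounded martingale. By (C.3) we have $\bar H_u\preceq N_u$, and by (C.4) we have $N_0\preceq2tI$.

Given $W^{[a]}_u=y$, the vector $W^{[a]}_T$ has density proportional to $q_a(T,w)e^{-|w-y|^2/(2(T-u))}$. Under this law put $\chi=(W_T^{[a]}-EW_T^{[a]})/(T-u)$. Differentiation in $y$ gives, for $u\le1/2$,
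$$\partial_lN_a=E\big[H_a(T,W_T^{[a]})\,\chi_l\big],\qquad\operatorname{Cov}\chi=(T-u)^{-1}I-H_a(u,y)\preceq4I .$$
For any scalar random variable $\varphi$, this covariance bound implies $|E[\varphi\chi]|^2\le4E\varphi^2$. Apply it to the coordinates of $H_a(T,W^{[a]}_T)z$, for a fixed vector $z$. With (C.1), we find
$$\sum_l|(\partial_lN_a)z|^2\le4E|H_a(T,W_T^{[a]})z|^2\le16\,z^\top N_az .$$
By Jensen's inequality in $a$, it follows that $dN_u=\sum_l\Phi_{l,u}\,d\widetilde W_{l,u}$ with $\sum_l\Phi_{l,u}^2\preceq16N_u$.

Let $\tau$ be the first time that $\|N_u\|$ reaches $32\ell t$, and let $\mu=1/(16t)$. For symmetric matrices, the second derivative of $N\mapsto\operatorname{tr}e^{N}$ in direction $\Phi$ is at most $\operatorname{tr}(e^N\Phi^2)$. In an eigenbasis of $N$, this is the inequality between the logarithmic and arithmetic means. Itô's formula and Gronwall's inequality now give
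$$e^{2\ell}P(\tau\le t)\le E\operatorname{tr}e^{\mu N_{t\wedge\tau}}\le d\exp\Big(2\mu t+\tfrac12\mu^2\cdot16\cdot32\ell t\cdot t\Big)=de^{1/8+\ell}.$$
This proves (C.5).

**Step 4: chaining the processes.** Let $M_1,\dots,M_K$ be independent copies of $M$, with $X_k=x_{M_k}$. Let $W^0$ be an independent Brownian motion. Define $W^k$ recursively as in Step 2, with label $M_k$ and driving process $W^{k-1}$. By induction, $W^k$ is a Brownian motion independent of $M_{k+1},\dots,M_K$.

Denote the associated processes by $v^k$, $H^k$ and $\bar H^k$, and put
$$D_u^j=\sum_{k>j}(H_u^k-\bar H_u^k),\qquad0\le j\le K .$$
For fixed $u\le t$, the summands are martingale differences for the filtration $\sigma(W^0,M_1,\dots,M_k)$. They have norm at most $2$ and conditional second moment at most $2\bar H^k_u$. Apply (C.5), and then (R2) with $\sigma^2=64\ell Kt=32\ell\sqrt K$. With $\Lambda=12\ell K^{1/4}$, this gives
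$$P(\|D_u^j\|>\Lambda)\le\epsilon_0:=4Kde^{-\ell}.\tag{C.6}$$

By (C.3),
$$W_t^k-W_t^{k-1}=\int_0^tv_u^k\,du=\frac t2X_k-\int_0^t(t-u)H_u^k\,dW_u^{k-1}.$$
Sum over $k$, put $\omega_u=1-u/t$, and use $dW^{k-1}=dW^0+\sum_{j=1}^{k-1}v^j\,du$. We obtain
$$\frac12\sum_kX_k=\frac{W_t^K-W_t^0}{t}+\sum_k\int_0^t\omega_u\bar H_u^k\,dW_u^{k-1}+\int_0^t\omega_uD_u^0\,dW_u^0+\int_0^t\omega_u\sum_{j=1}^KD_u^jv_u^j\,du.\tag{C.7}$$
This is an identity between semimartingale integrals in the filtration generated by $W^0$ and all the labels. An integral against $W^{k-1}$ whose bounded integrand is adapted to $(M_k,W^{k-1})$ has the same value in that smaller filtration, where $W^{k-1}$ is a Brownian motion.

**Step 5: truncation.** In (C.7), replace $\bar H_u^k$ by zero whenever its norm exceeds $32\ell t$. Replace $D_u^j$ by zero whenever its norm exceeds $\Lambda$. Call the resulting right-hand side $U/2$. By Lemma C.1(a) and (c), its first three terms have $\|\cdot\|_G$ at most
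$$2/\sqrt t,\qquad32\ell Kt^{3/2},\qquad\Lambda\sqrt t .$$

For the fourth term, fix $u$ and let $\mathcal G_j=\sigma(W^j_{[0,u]},M_{j+1},\dots,M_K)$. These $\sigma$-fields decrease in $j$, because $W^j_{[0,u]}$ is a function of $W^{j-1}_{[0,u]}$ and $M_j$. The matrix $D_u^j$ is $\mathcal G_j$-measurable, and $v_u^j$ is $\mathcal G_{j-1}$-measurable. By (C.2), $\|v_u^j\|_G\le\sqrt2$ conditionally on $\mathcal G_j$. Lemma C.1(b), applied in the order $j=K,\dots,1$, bounds the truncated sum by $\Lambda\sqrt{2K}$. Its integral is therefore bounded by $t\Lambda\sqrt{2K}$.

All four bounds are $O(\ell K^{1/4})$. It remains to bound the truncation error. We always have $\|\bar H_u^k\|\le2$ and $\|D_u^j\|\le2K$. For each $u$, each matrix is truncated with probability at most $\epsilon_0$.

By Itô's isometry, the second and third terms each change by at most $2K\sqrt{d\epsilon_0}$ in $L^2$. In the fourth term, the discarded summands are again reverse martingale differences. That term thus changes by at most $t(K\cdot4K^2\cdot2d\,\epsilon_0)^{1/2}\le2K\sqrt{d\epsilon_0}$. The total error is $O(K^{3/2}de^{-\ell/2})$. ∎

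**Lemma C.3.** *Let $n$ exceed a universal constant, and let $m\le n$ and $\Gamma_nb\le d\le n^3$. Let $Y^{(k)}\sim N(\theta,I_d)$ be independent, let $S$ be a $b$-bit sum, and put $Z=\sum_k(Y^{(k)}-\theta)$. There is an orthogonal projection $Q$ of rank at least $d/2$ such that*
$$\Big\|E_\theta\big[\,|QZ|^2-m\operatorname{tr}Q\ \big|\ S\,\big]\Big\|_{L^2}\le2\sqrt{md}.$$

*Proof.* For a set $A$ of machines, put $Z_A=\sum_{k\in A}(Y^{(k)}-\theta)$. The score of the partial sum $S_A$ is $\eta_A=E[Z_A\mid S_A]$. If $A^+$ is a disjoint union of sets $A$, then $S_{A^+}$ is a function of the corresponding $S_A$. By independence,
$$\eta_{A^+}=E\Big[\sum_A\eta_A\,\Big|\,S_{A^+}\Big].\tag{C.8}$$

Set
$$K=\lceil e^{\lambda_n}\rceil,\quad\ell=20\log n,\quad J=\Big\lceil\frac{\log m}{\log K}\Big\rceil,\quad m_j=\Big\lceil\frac m{K^j}\Big\rceil,\quad\kappa_j=(2C_0^2\ell^2\sqrt K)^j .$$
Since $J\le1+\lambda_n/\log\log n$, for large $n$ we have
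$$(2C_0^2\ell^2)^J\le e^{(2+o(1))\lambda_n},\qquad\kappa_J\le n,\qquad(2K)^J\le n^2.\tag{C.9}$$

**Step 1: construction of the tree.** For $j=0,\dots,J$ we construct successively coarser partitions $\mathcal P_j$ of the machines into $m_j$ blocks, some possibly empty. We also construct projections $Q_j$ with decreasing ranges and rank at least $d-2bKj$. They will have the following property: for each $A\in\mathcal P_j$ there is a function $X_A$ of $S_A$ such that
$$\|X_A\|_G\le\sqrt{\kappa_j},\qquad\|Q_j\eta_A-X_A\|_{L^2}\le\delta_j.\tag{C.10}$$
Here $\delta_0=0$ and $\delta_{j+1}=2K\delta_j+n^{-5}$. By (C.9), $\delta_j\le n^{-3}$ for all $j\le J$.

For $j=0$, take singletons, $Q_0=I$ and $X_A=\eta_A$.

Suppose stage $j<J$ has been constructed. By Lemma C.1(d),
$$\operatorname{tr}\operatorname{Cov}X_A\le2b\kappa_j.\tag{C.11}$$
The average of these $m_j$ covariance matrices therefore has at most $2bK$ eigenvalues above $\kappa_j/K$. Let $Q_{j+1}$ project onto the part of the range of $Q_j$ that is orthogonal to the corresponding eigenvectors. The matrices $C_A=\operatorname{Cov}(Q_{j+1}X_A)$ then satisfy
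$$C_A\preceq\kappa_jI,\qquad\sum_{A\in\mathcal P_j}C_A\preceq\frac{m_j\kappa_j}{K}I\preceq m_{j+1}\kappa_jI .$$

Assign the blocks independently and uniformly to $m_{j+1}$ groups. Each group has expected size at most $K$. By Chernoff's bound and (R3), every group $\mathfrak g$ satisfies
$$\#\mathfrak g\le2K,\qquad\sum_{A\in\mathfrak g}C_A\preceq\ell\kappa_jI,\tag{C.12}$$
except with total probability at most $m(e^{-K/3}+de^{-\ell})<1$. Fix an assignment for which (C.12) holds. The unions of its groups form $\mathcal P_{j+1}$.

Consider a group $\mathfrak g$ with union $A^+$. Apply Lemma C.2 to the independent vectors $Q_{j+1}X_A/\sqrt{\kappa_j}$, $A\in\mathfrak g$, padded with zeros to make $2K$ vectors. Its hypothesis holds because $\ell\le\sqrt{2K}$. After rescaling we get a vector $U$ with
$$\|U\|_G\le\sqrt{\kappa_{j+1}},\qquad\Big\|\sum_{A\in\mathfrak g}Q_{j+1}X_A-U\Big\|_{L^2}\le4C_0\sqrt{\kappa_j}\,K^2d\,n^{-10}\le n^{-5}.$$
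By (C.8), the vector $X_{A^+}=E[U\mid S_{A^+}]$ satisfies (C.10) at stage $j+1$.

**Step 2: summing over the tree.** Take $Q=Q_J$. Its rank is at least $d-2bKJ\ge d/2$. Since $m_J=1$, each pair of machines is joined at exactly one stage. Hence
$$|QZ|^2-m\operatorname{tr}Q=\sum_{k=1}^m\big(|QZ_{\{k\}}|^2-\operatorname{tr}Q\big)+\sum_{j=0}^{J-1}R_j,$$
where
$$R_j=\sum_{\mathfrak g}\ \sum_{\substack{A,A'\in\mathfrak g\\A\ne A'}}\langle QZ_A,QZ_{A'}\rangle$$
and $\mathfrak g$ runs over the groups of blocks of $\mathcal P_j$. The sum over $k$, which consists of the local energies, has $L^2$ norm at most $\sqrt{2md}$.

For $A\in\mathcal P_j$, put $F_A=\operatorname{Cov}(Q\eta_A)$. By (C.10), $F_A\preceq2QC_AQ+E_A$ for some $E_A\succeq0$ of trace at most $2n^{-6}$. With (C.11) and (C.12), this gives
$$\operatorname{tr}F_A\le5b\kappa_j,\qquad\sum_{A\in\mathfrak g}F_A\preceq3\ell\kappa_jI .$$

The statistic $S$ is a function of $(S_A)_{A\in\mathcal P_j}$. Conditioning on these partial sums replaces each $Z_A$ in $R_j$ by $\eta_A$. The $\eta_A$ are independent and centered, so the terms belonging to distinct unordered pairs are uncorrelated. Consequently,
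$$\big\|E[R_j\mid S]\big\|_{L^2}^2\le2\sum_{\mathfrak g}\operatorname{tr}\Big[\Big(\sum_{A\in\mathfrak g}F_A\Big)^2\Big]\le30\,\ell b\,m_j\kappa_j^2\le60\,\ell\,mb\,(2C_0^2\ell^2)^{2J}.$$
The last step uses $m_j\le2m/K^j$ for $j<J$, which cancels the factor $K^j$ in $\kappa_j^2$.

By (C.9), for large $n$,
$$\sum_{j<J}\big\|E[R_j\mid S]\big\|_{L^2}\le\sqrt{mb}\;e^{(2+o(1))\lambda_n}\le\tfrac12\sqrt{mb\Gamma_n}\le\tfrac12\sqrt{md}.$$
Since $\sqrt2+\frac12<2$, the lemma follows. ∎
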